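# The multiscale bootstrap test of bivariate log-concavity has asymptotic size one

Claude

*Autonomous unpublished manuscript*

## Abstract

Cule (2009) proposed a multiscale test of multivariate log-concavity, calibrated by resampling from the log-concave maximum likelihood estimator, and left open whether it holds its level. We show that in the plane it does not. At the isotropic hyperbolic density, which is smooth and strictly log-concave, the test rejects with probability tending to one, for any fixed grid and any fixed number of bootstrap samples that permits rejection. The same happens on a dense subset of the bivariate log-concave densities. We find the exact logarithmic order of the statistic at these densities, and show that its bootstrap version is of smaller order.

Fixed critical values do not give a satisfactory repair. If they are valid, the test has vanishing power against an equal mixture of two unit-covariance bivariate normals whose separation exceeds the log-concavity threshold by $o((\log\log n/\log n)^{2/5})$. An elementary valid test detects any excess much larger than $n^{-1/5}$.

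## 1 Introduction

### 1.1 Motivation

Before fitting a log-concave density, one would like to check that the constraint suits the data. Cule (2009, Section 4.2) does this by fitting a larger model, in which the log-density may be somewhat convex, and measuring the gap between the fit and its least concave majorant. The procedure is applied there to five bivariate datasets. Section 4.2.3 of that thesis leaves its level and power for further study.

We show that no general guarantee of level is possible. The reason is that a concave majorant is not local. Suppose that the density decays like $e^{-|x|}$, and write
$$L=\log n,\qquad \ell=\log\log n .$$
The most distant observations lie near radius $L+\ell$. The larger model gives them log-density about $-L$, which is too high by $\ell$. The majorant carries this error back towards the centre, where it dominates the statistic.

A bootstrap sample is confined to the convex hull of the data, and reaches no further than about $L+\frac34\ell$. Its statistic is therefore systematically too small.

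### 1.2 Earlier work

The larger model and the multiscale idea are due to Walther (2002). His univariate statistic is different, and our results do not concern it. The multivariate version also appears in Cule, Samworth and Stewart (2010), together with a permutation test. Dunn et al. (2021) found by simulation that the permutation test is invalid in four or more dimensions, and constructed valid tests by sample splitting. Chen and Samworth (2013) apply the same bootstrap to a trace statistic. We know of no earlier theorem on the level of the multivariate multiscale test.

The bootstrap is known to be inconsistent for sample extremes (Bickel and Freedman, 1981) and for the Grenander estimator (Sen, Banerjee and Woodroofe, 2010). Here the statistic is an integral that gives little weight to the tails, and the main task is to show that extremes govern it nonetheless.

This requires relative accuracy of the fit where the density is only $(\log n)^K/n$, which the consistency theorem of Cule and Samworth (2010) does not provide. Ryter and Dümbgen (2024) study the tails of the univariate log-concave estimator.

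### 1.3 Outline

Section 2 describes the test and states the results. Section 3 shows that the fit is accurate almost to the edge of the data, and bounds it from above. Section 4 bounds it from below near an outlying observation. Section 5 combines these estimates.

## 2 Assessing log-concavity

### 2.1 Description of the test

Let $X_1,\dots,X_n$ be independent with density $f_0$ on $\mathbb R^2$. For $c\ge0$, let $\widehat f_n^c$ maximize the likelihood over densities $\exp(\varphi(x)+c|x|^2)$ with $\varphi$ concave. If $\bar h$ is the least concave majorant of $\log\widehat f_n^c$, the statistic is
$$T_n(c)=\int(\bar h-\log\widehat f_n^c)\,\widehat f_n^0 ,$$
where the integral is over the convex hull of the data.

Samples of size $n$ from $\widehat f_n^0$ give copies $T_n^{*b}(c)$, $b=1,\dots,B$. For each $c$ in a finite grid, all $B+1$ values are standardized by the bootstrap mean and standard deviation. We omit $c=0$, for which they all vanish. Each sample is then scored by its largest standardized value.

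Large scores are significant, so the $p$-value is least when the data outscore every bootstrap sample. (The inequality in the displayed $p$-value of Cule (2009) is reversed, but the examples there follow this convention.)

In most of those examples, each sample is first rescaled to have unit marginal variances. All our results hold both with and without this step.

### 2.2 Main results

Say that $f_0$ has *hyperbolic tails* if, for some $a,\beta>0$,
$$f_0(x)\propto\exp\Big(-\sqrt{\beta^2+a^2|x|^2}\Big)$$
outside a bounded set. The isotropic hyperbolic density has this form everywhere.

**Theorem 2.1.** *Let $f_0$ be a log-concave density on $\mathbb R^2$ with hyperbolic tails, and put $s_n=\beta\sqrt{L/(2\ell)}$. For every fixed $c>0$,*
$$\frac{\log T_n(c)}{s_n}\xrightarrow{p}-1,\qquad \frac{\log T_n^{*1}(c)}{s_n}\le-\frac2{\sqrt3}+o_p(1).$$
*Consequently, for any fixed grid and fixed $B$, the $p$-value takes its smallest possible value with probability tending to one.*

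**Corollary 2.2.** *Every total variation neighbourhood of a bivariate log-concave density contains a log-concave density at which the $p$-value takes its smallest possible value with probability tending to one.*

One might keep the statistic and abandon the bootstrap. To see the cost, let $\phi$ be the standard bivariate normal density and put
$$g_\delta(x)=\tfrac12\phi(x-(1+\delta)e_1)+\tfrac12\phi(x+(1+\delta)e_1).$$
This is log-concave for $\delta=0$ and bimodal for $\delta>0$; compare Cule (2009, Example 2.8).

**Theorem 2.3.** *Fix $c>0$.*

*(a) If $f_0(x)=e^{-|x|}/(2\pi)$, there is $\kappa>0$ such that $\mathbb P(T_n(c)\ge\kappa\ell/L)\to1$.*

*(b) If the sample is drawn from $g_{\delta_n}$, where $0<\delta_n\to0$, then $T_n(c)=O_p(\delta_n^{5/2}+L^{-2})$.*

*Now suppose that a test rejects when $T_n(c)>t_n(c)$ for some $c$ in a fixed finite grid of positive values, with non-random thresholds. If its asymptotic level at the density in (a) is less than one, its power against $g_{\delta_n}$ tends to zero whenever $\delta_n=o((\ell/L)^{2/5})$.*

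For comparison, consider the dip test of Hartigan and Hartigan (1985). Reject when no unimodal distribution function is uniformly within $\sqrt{\log(2/\alpha)/(2n)}$ of the empirical distribution function of the first coordinates. Marginals of log-concave densities are unimodal, so this has level $\alpha$ by Massart's (1990) form of the Dvoretzky–Kiefer–Wolfowitz inequality.

The first marginal of $g_\delta$ has a trough of width of order $\delta^{1/2}$ and depth of order $\delta^2$. The power therefore tends to one if $n^{1/5}\delta_n\to\infty$.

## 3 Technical preliminaries

### 3.1 Notation and first-order conditions

Write $D(x,r)$ for a closed disc and $D_r=D(0,r)$. We abbreviate "with probability tending to one" to *whp*.

Fix $\lambda\ge1$ and let $\mathcal A$ be the set of symmetric matrices with eigenvalues in $[1/\lambda,\lambda]$. We replace $c|x|^2$ by $\|x\|_A^2=x^TAx$ and prove our bounds simultaneously for all $A\in\mathcal A$. A change of scale alters only $A$, so this covers rescaling and allows us to take $a=1$.

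Unless stated otherwise, $f_0=e^{-V}$, where $V$ is convex and
$$V(x)=\sqrt{\beta^2+|x|^2}+\text{constant}\qquad\text{for }|x|\ge r_0\ge1 .$$
We allow $\beta=0$. Then $V$ is $1$-Lipschitz and $V(x)-|x|$ is bounded. Let $P$ be the corresponding distribution. Constants, including $C$ and those implicit in $\lesssim$ and $\asymp$, may depend on $f_0$ and $\lambda$. We always take $n$ large.

For $A\in\mathcal A\cup\{0\}$, let $\Psi_A$ consist of the upper semicontinuous $\psi$ for which $\varphi=\psi-\|\cdot\|_A^2$ is concave. Let $\mu$ be the empirical measure of a sample whose convex hull $H$ has an interior point. Let $\psi=\psi_A$ maximize $\int\psi\,d\mu-\int e^\psi$ over $\Psi_A$.

The proof of Cule (2009, Theorem 2.10) applies with base measure $e^{\|x\|_A^2}dx$. Thus the maximizer is unique, and $\varphi$ is piecewise affine on $H$ and $-\infty$ elsewhere. Also $e^\psi$ is the density of a probability measure $Q$. We put
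$$v=\psi+V,\qquad T=\int_H(\bar\psi-\psi)e^{\psi_0},$$
where $\bar\psi$ is the least concave majorant.

Concavity of $\varphi$ gives, for $0\le t\le1$,
$$\psi((1-t)z+ty)\ge(1-t)\psi(z)+t\psi(y)-t\|y-z\|_A^2. \tag{3.1}$$
Call $p$ a *slope* at $y$ if
$$\psi(x)\le\psi(y)+p^T(x-y)+\|x-y\|_A^2\quad\text{for all }x. \tag{3.2}$$
The gradient is a slope wherever it exists. If $H\subseteq D_{2L}$, then $\varphi+4\lambda L^2$ is a concave majorant of $\psi$, so
$$0\le\bar\psi-\psi\le CL^2\quad\text{on }H. \tag{3.3}$$

Part (a) of the next lemma is the usual first-order condition; see Dümbgen, Samworth and Schuhmacher (2011, Remark 2.3) for $A=0$.

**Lemma 3.1.** *(a) If $g$ is bounded on $H$ and $\psi+tg\in\Psi_A$ for small $t>0$, then $\int g\,d\mu\le\int g\,dQ$. In particular, $\int g\,dQ\le\int g\,d\mu$ for convex $g:\mathbb R^2\to\mathbb R$.*

*(b) There are random vectors $Y\sim Q$ and $X\sim\mu$ such that $\mathsf E[X\mid Y]=Y$ and, almost surely,*
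$$\psi(X)=\psi(Y)+\nabla\psi(Y)^T(X-Y)+\|X-Y\|_A^2. \tag{3.4}$$
*Moreover, $\nabla\psi(Y)+2A(X-Y)$ is a slope at $X$.*

The symbols $\mathsf E$ and $\mathsf P$ always refer to this coupling, with the sample held fixed.

*Proof.* For (a), differentiate the criterion at $t=0$.

By Strassen (1965), two compactly supported distributions that are ordered on convex functions admit a martingale coupling. Taking $g=\pm\varphi$ in (a) gives $\mathsf E\varphi(X)=\mathsf E\varphi(Y)$. Hence the nonnegative variable $\varphi(Y)+\nabla\varphi(Y)^T(X-Y)-\varphi(X)$ has mean zero, and so vanishes. This gives (3.4), and shows that $\nabla\varphi(Y)$ is a supergradient of $\varphi$ at $X$. □

### 3.2 Accuracy in the tails

We perturb the fit towards the truth, using a weight that emphasizes the tails. In this subsection, $\Delta$ runs over a grid of squares of side $\eta\le L^{-50}$, with centres $z_\Delta$.

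**Lemma 3.2.** *Let $f_0=e^{-V}$ be any density for which $|V(0)|\le C$ and $V$ is $CL$-Lipschitz on $D_{3L}$. Let $\chi\ge1$ be smooth and constant outside $D_L$, with $|\nabla\chi|\le\chi$ and $\chi f_0\le C$. Suppose that $H\subseteq D_{2L}$, that*
$$\sum_\Delta\chi(z_\Delta)|\mu(\Delta)-P(\Delta)|\le C\eta,$$
*and that $\psi-t\chi v\in\Psi_A$ for small $t>0$. If $x\in D_{2L}$ and $\chi f_0\ge\kappa\ge\eta^{1/2}$ on $D(x,1)$, then*
$$|v(x)|\le CL^2(\eta/\kappa)^{1/4}.$$

*Proof.* We first bound $M=\max\varphi$, which we may assume is nonnegative. Suppose that $\int\varphi\,d\mu\ge-J$, where $J\ge1$. The convex set $S=\{\varphi\ge M-2(M+J)\}$ has $\mu(S)\ge1/2$ by Markov's inequality. Also $\mu(S)\lesssim\operatorname{area}(S)+L\eta$, so its area is bounded below. Contracting $S$ towards a maximizer of $\varphi$ by the factor $1/(2M+2J)$ gives
$$1\ge\int e^\varphi\gtrsim e^M(M+J)^{-2}. \tag{3.5}$$
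Comparison with the uniform density on $D_{2L}$ allows $J=CL^2$. Thus $M\le C\ell$.

On $D_{3L}$ we have $v=\varphi+h$, where $h$ is $CL$-Lipschitz and $|h|\le CL^2$. Put $\tilde v=\max(v,-1)$, so that $|\tilde v|\le CL^2$. On that disc, $\tilde v$ is unchanged if $\varphi$ is truncated below at $-C'L^2$, for a large constant $C'$.

The boundary of a convex subset of $D_{2L}$ meets $O(L/\eta)$ squares. Integrating this count over the levels of the truncated $\varphi$, and adding the contribution of $h$, gives $\sum_\Delta\operatorname{osc}_\Delta\tilde v\lesssim L^3/\eta$. Since $\chi(z_\Delta)P(\Delta)\lesssim\eta^2$,
$$\Big|\int\chi\tilde v\,d(\mu-P)\Big|\le CL^2\eta+\sum_\Delta P(\Delta)\operatorname{osc}_\Delta(\chi\tilde v)\le CL^4\eta .$$

Lemma 3.1(a) gives $\int\chi ve^v\,dP\le\int\chi\tilde v\,d\mu$, with $ve^v=0$ outside $H$. As $ve^v-\tilde v\ge\frac12\min(v^2,1)$, it follows that
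$$\int\chi\min(v^2,1)\,dP\le CL^4\eta .$$

Put $\tau=(CL^4\eta/\kappa)^{1/4}=o(1)$. The part of $D(x,1)$ where $|v|>\tau$ has area at most $\tau^2$. We can therefore choose $y,y'\in D_\tau$ such that $|v|\le\tau$ at $x\pm y$, $x+y'$ and $x+2y'$. Now
$$\tfrac12\{\varphi(x+y)+\varphi(x-y)\}\le\varphi(x)\le2\varphi(x+y')-\varphi(x+2y'),$$
so $|v(x)|\le CL\tau$. □

Let $w(x)=-\min(|x|,L)$ and $K=1900$.

**Proposition 3.3.** *The following hold whp for the data.*

*(i) $H\subseteq D_{L+2\ell}$, and $\mu(D(x,1))\le C\ell e^{w(x)}$ for all $x$.*

*(ii) For all $A\in\mathcal A$, we have $|v|\le1$ on $D_{L-K\ell}$ and $|v|\le e^{-\sqrt L}$ on $D_{L/2}$.*

*If $\beta>0$, then whp (ii) also holds for $A=0$, and $e^{\psi_0}\le Cf_0$ everywhere. In that case all these statements also hold whp for a bootstrap sample.*

*Proof.* The first part of (i) follows from $P(D_r^c)\lesssim re^{-r}$. The second follows from Chernoff's bound, applied to $O(L^2)$ unit squares. Both use only that the sampling density is at most $Cf_0$.

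*A deterministic claim.* Suppose that $A\in\mathcal A$ or $\beta>0$, that $H\subseteq D_{2L}$, and that $L/2\le R\le L$. We claim that
$$\Gamma:=\sum_\Delta e^{\min(|z_\Delta|,R)}|\mu(\Delta)-P(\Delta)|\le\eta\quad\Longrightarrow\quad |v|\le\eta^{1/5}\text{ on }D_R. \tag{3.6}$$

For $r=r_0+1,r_0+2,\dots$, up to $R$, we prove this bound on $D_{r+2}$ by induction. Choose a smooth $\zeta$ that vanishes on $[0,r_0+1]$, is constant on $[r,\infty)$, and satisfies
$$0\le\zeta'\le1,\qquad|\zeta''|\le C,\qquad|\zeta(s)-\min(s,r)|\le C.$$
Put $\chi(x)=e^{\zeta(|x|)}$. Then $\chi f_0\le C$ everywhere and $\chi f_0\asymp1$ on $D_{r+3}$, uniformly in $r$. Since $CL^2\eta^{1/4}\le\eta^{1/5}$, Lemma 3.2 completes the step once we know that $\psi-t\chi v\in\Psi_A$.

In the sense of distributions on the interior of $H$,
$$\nabla^2(\psi-t\chi v)=(1-t\chi)\nabla^2\psi-t\chi\nabla^2V-tE,$$
where $E=\nabla\chi\nabla v^T+\nabla v\nabla\chi^T+v\nabla^2\chi$. We need this to be at most $2A$. As $\nabla^2\psi\preceq2A$, it suffices to show that $\chi(2A+\nabla^2V)+E\succeq0$.

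The term $E$ vanishes off the annulus $r_0+1<|x|<r$, which is empty at the first step. At later steps, $|v|\le\eta^{1/5}$ and $\nabla^2v\preceq CI$ within distance $1$ of the annulus. A move of length $\eta^{1/10}$ against the gradient then shows that $|\nabla v|\le C\eta^{1/10}$ almost everywhere on it. There $\|E\|\le CL^{-5}\chi$, whereas $2A+\nabla^2V\succeq I/(CL^3)$. This proves (3.6).

*The data.* We have
$$\mathbb E\Gamma\le\sum_\Delta e^{\min(|z_\Delta|,R)}\sqrt{P(\Delta)/n}\lesssim\eta^{-1}Le^{(R-L)/2}. \tag{3.7}$$
This is $o(\eta)$ when $R\le L-6\log(1/\eta)$. The choices $\eta=L^{-50}$ and $\eta=e^{-5\sqrt L}$ give (ii).

Let $\beta>0$. For each unit vector $\theta$, the concave function $s\mapsto\psi_0(s\theta)+s$ is bounded in absolute value on $[0,L/2]$. It is therefore bounded above on $[0,2L]$, uniformly in $\theta$. Hence $e^{\psi_0}\le Cf_0$.

*The bootstrap.* Take either choice of $\eta$, and put $R=L-38\log(1/\eta)$. The argument for the data, with $\eta^6$ in place of $\eta$, gives $|\psi_0+V|\le\eta^{6/5}$ up to radius $L-36\log(1/\eta)$, whp. Therefore
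$$\int e^{\min(|x|,R)}|e^{\psi_0}-f_0|\lesssim L^2\eta^{6/5}+L\eta^2=o(\eta).$$
Conditionally on the data, the bootstrap sampling error obeys the bound in (3.7), since $e^{\psi_0}\le Cf_0$. Thus $\Gamma\le\eta$ whp for the bootstrap sample, and the conclusions follow as before. □

### 3.3 An upper envelope

**Lemma 3.4.** *Let $A\in\mathcal A$, and let $M$ be a number for which $u=M+w-\psi\ge0$. Then*
$$\mathsf E\big[u(X)+|X-Y|^2\mid Y\big]\le C(1+u(Y)). \tag{3.8}$$
*For $s\ge1$ and measurable $S\subseteq\{u\le s\}$,*
$$Q(S)\le2\mu(S+D_{C\sqrt s}). \tag{3.9}$$

*Proof.* Put $\sigma^2=\mathsf E[|X-Y|^2\mid Y]$. Since $w$ is $1$-Lipschitz, (3.4) gives
$$\mathsf E[u(X)\mid Y]\le u(Y)+\sigma-\sigma^2/\lambda\le u(Y)+\lambda/2-\sigma^2/(2\lambda).$$
This proves (3.8). By Markov's inequality, $\mathsf P(|X-Y|\le C\sqrt s\mid Y)\ge1/2$ when $Y\in S$, which proves (3.9). □

**Proposition 3.5.** *If (i) and (ii) of Proposition 3.3 hold, then $\psi_A\le w+6\log\ell$ for all $A\in\mathcal A$.*

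*Proof.* Let $M=\max(\psi-w)$ be attained at $z$. By (ii), we may assume that $M\ge0$ and $|z|>L-K\ell$. Choose a unit disc inside $D_{L-K\ell}$, at distance $O(\ell)$ from $z$. On this disc, $\psi\ge\psi(z)-M-C$.

Contract the disc towards $z$ by the factor $t=1/(M+C\ell^2)$. By (3.1), its image $S\subseteq D(z,1)$ satisfies $\psi\ge\psi(z)-1$ and $u\le2$. Then (3.9) and (i) give
$$\pi t^2e^{M+w(z)-1}\le Q(S)\le C\ell e^{w(z)} .$$
Thus $e^M\le C\ell(M+\ell^2)^2$, which forces $M\le6\log\ell$. □

The next lemma is the source of the difference between the data and the bootstrap.

**Lemma 3.6.** *If $\beta>0$, then whp*
$$\max_i|X_i|\le L+\ell+\log\ell,\qquad\max_i|X_i^*|\le L+\tfrac34\ell+\log\ell .$$

*Proof.* The first bound follows from $P(D_r^c)\lesssim re^{-r}$.

If $x$ is in the convex hull $H$ of the data, some observation lies in the half-plane $\{y:y^Tx\ge|x|^2\}$. Integrating $f_0$ over this half-plane gives
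$$\mathbb P(x\in H)\lesssim n|x|^{1/2}e^{-|x|}\qquad(|x|\ge1).$$
The bootstrap density is whp at most $Cf_0\mathbb 1_H$. So the probability that a bootstrap point falls outside $D_R$ is at most
$$o(1)+Cn^2\int_R^\infty r^{3/2}e^{-2r}\,dr .$$
For $R=L+\frac34\ell+\log\ell$, the second term is $O(\ell^{-2})$. □

## 4 The fit near an outlying observation

We now show that $Q$ places mass of order at least $1/n$ near a typical outlier. The difficulty is that the coupling might supply the outlier's mass from far away, through points where $\psi$ is very steep.

Just beyond such a point, however, there are observations at which $\psi$ is very small. Supplying them requires much more mass at points that are almost as steep. Repeating this argument will exhaust the available mass.

### 4.1 Typical observations

Let $x_0$ be an observation with $L\le|x_0|\le L+2\ell$, and put
$$\omega(x)=(\ell+|x-x_0|)^{-2},\qquad q=(\log\ell)^{2/3}.$$
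Note that $e^q=\ell^{o(1)}$. In this section, $\Delta$ runs over the *unit* grid squares that meet $D_{L+2\ell}$. Write $\omega_\Delta=\omega(z_\Delta)$ and $N_\Delta=ne^{-|z_\Delta|}$, and let $n_\Delta$ count the observations within distance $q$ of $\Delta$.

Call $\Delta$ *dense* if $N_\Delta\ge\omega_\Delta^{-1/3}$, and *sparse* otherwise. Call $x_0$ *typical* if the following hold.

1. Each dense square has $n_\Delta\le e^{3q}N_\Delta$.
2. Each parallelogram of area at least $\ell^{-1/2}/\lambda$ that lies within distance $3\sqrt\lambda$ of a dense square $\Delta$ contains at least $\ell^{-1/2}N_\Delta/C$ observations.
3. $\sum_{\Delta\text{ sparse}}\omega_\Delta(n_\Delta+N_\Delta+\ell^{-2})\le e^{3q}\ell^{-1/3}$.

**Lemma 4.1.** *For a suitable constant in property 2, $\mathbb P(X_1\text{ is typical}\mid X_1=x_0)\to1$, uniformly over $L\le|x_0|\le L+2\ell$.*

*Proof.* Apart from the contribution of $x_0$, the count $n_\Delta$ is binomial with mean at most $e^{2q}N_\Delta$.

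A parallelogram in property 2 has bounded sides, so both its widths are $\gtrsim\ell^{-1/2}$. Shrink it by half about its centre and round three vertices to $\ell^{-1}\mathbb Z^2$. This gives a triangle inside it with area $\gtrsim\ell^{-1/2}$. There are $O(\ell^6)$ possible triangles for each dense $\Delta$, each with expected count
$$\gtrsim\ell^{-1/2}N_\Delta\ge(\ell+|z_\Delta-x_0|)^{1/6}.$$
By Chernoff's bounds, the probability that property 1 or 2 fails is at most
$$C\ell^6\sum_\Delta\exp\{-(\ell+|z_\Delta-x_0|)^{1/6}/C\}=o(1).$$

Sparse squares lie in the annulus $L-2\ell\le|x|\le L+3\ell$. There $\ell+|x-x_0|\asymp\ell+L|\vartheta|$, where $\vartheta\in[-\pi,\pi]$ is the angle from $x_0$. Integrating first in the radial direction gives
$$\sum_{\text{sparse}}\omega_\Delta N_\Delta\lesssim\int_{-\pi}^{\pi}(\ell+L|\vartheta|)^{-4/3}L\,d\vartheta\lesssim\ell^{-1/3},\qquad\sum_{\text{sparse}}\omega_\Delta\lesssim1 .$$
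The point $x_0$ adds $O(q^2\ell^{-2})$ to the sum in property 3. That sum therefore has mean $O(e^{2q}\ell^{-1/3})$, and Markov's inequality applies. □

### 4.2 A lower bound

**Proposition 4.2.** *Fix $\epsilon\in(0,1)$. Suppose that (i) and (ii) of Proposition 3.3 hold and that $x_0$ is typical. For large $n$ and every $A\in\mathcal A$, there is $y\in D(x_0,\epsilon\ell)$ with $\psi_A(y)\ge-L-3\log\ell$.*

*Proof.* Constants may now depend on $\epsilon$. By Proposition 3.5, $u=6\log\ell+w-\psi\ge0$. Where the gradient exists, put $G(y)=\|\nabla\psi(y)\|_{A^{-1}}$, and define
$$m(\rho)=n\,\mathsf E\big[\omega(Y)(1+u(Y))\mathbb 1\{G(Y)\ge\rho\}\big].$$
Let $\rho_1=\epsilon\ell/(2\sqrt\lambda)$. Our main aim is to prove that $m(\rho_1)\to0$.

By (ii) and (3.2), $G$ is bounded on $D_{L-K\ell-1}$. Also $(1+u)e^\psi\le\ell^6e^w$. Hence
$$m(\rho_1/2)\le L^{K+3}. \tag{4.1}$$
We will also use the event $F=\{\psi(Y)\ge-L-3\ell\}$. Since $H$ has area $O(L^2)$,
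$$n\,\mathsf P(F^c)\le C/L. \tag{4.2}$$
Fix $\rho\in[\rho_1/2,\rho_1]$.

*Step 1: reduction to dense squares.* Split each square according to whether $u\le8\log\ell$. Use (3.9) on the first part, and $e^\psi=\ell^6e^{w-u}$ on the second. This gives
$$n\int_\Delta(1+u)\,dQ\le C\log\ell\,\{n_\Delta+\ell^{-2}(N_\Delta+1)\}.$$
Let $\mathcal S$ be the set of dense squares that contain a point with $G\ge\rho$. Properties 1 and 3 give
$$m(\rho)\le e^{4q}\Big(\ell^{-1/3}+\sum_{\Delta\in\mathcal S}\omega_\Delta N_\Delta\Big). \tag{4.3}$$

*Step 2: observations beyond a steep point.* For $\Delta\in\mathcal S$, choose $y\in\Delta$ with $G(y)\ge\rho$, and put $p=\nabla\psi(y)$. Extend $\nu=-A^{-1}p/G(y)$ to an $A$-orthonormal basis $\nu,\nu'$. Consider the parallelogram
$$\Pi=\{y+s\nu+s'\nu':1\le s\le2,\ |s'|\le\ell^{-1/2}\}.$$
An observation $x\in\Pi$ has $p^T(x-y)\le-s\rho$ and $\|x-y\|_A^2\le5$. So (3.2) gives $u(x)\ge\rho/2$.

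If $p'$ is any slope at $x$, adding the inequalities (3.2) at $x$ and at $y$ gives $-p'^T(x-y)\ge s\rho-10$. Since $\rho\le\ell$,
$$\|p'\|_{A^{-1}}\ge\frac{s\rho-10}{\sqrt{s^2+1/\ell}}\ge\rho-11 .$$

Let $I$ be the set of observations $x$ for which $|x|\ge L-K\ell-C$, $u(x)\ge\rho/2$, and every slope has $A^{-1}$-norm at least $\rho-11$. All observations in $\Pi$ belong to $I$, and each lies in boundedly many of the parallelograms. Property 2 gives
$$\sum_{\Delta\in\mathcal S}\omega_\Delta N_\Delta\le C\ell^{1/2}\,n\,\mathsf E[\omega(X)\mathbb 1\{X\in I\}]. \tag{4.4}$$

*Step 3: the mass that supplies these observations.* By (3.4), the slope $p_X=\nabla\psi(Y)+2A(X-Y)$ satisfies
$$\|p_X\|_{A^{-1}}^2=G(Y)^2+4\{\psi(X)-\psi(Y)\}.$$
On $F\cap\{X\in I\}$ we have $\psi(X)-\psi(Y)\le C\ell$. As $\rho\asymp\ell$, it follows that $G(Y)\ge\rho-C_1$ on this event, for a constant $C_1\ge1$.

The triangle inequality gives $\omega(X)\le\omega(Y)(1+|X-Y|/\ell)^2$. Therefore
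$$\omega(X)\mathbb 1\{X\in I\}\le2\omega(Y)\Big(\frac{2u(X)}\rho+\frac{|X-Y|^2}{\ell^2}\Big).$$
Conditioning on $Y$ and using (3.8) and (4.2), we obtain
$$n\,\mathsf E[\omega(X)\mathbb 1\{X\in I\}]\le C\ell^{-1}m(\rho-C_1)+C/L. \tag{4.5}$$

*Step 4: iteration.* Together, (4.3)–(4.5) give
$$m(\rho)\le\ell^{-1/4}\{1+m(\rho-C_1)\}.$$
Apply this $k=\lfloor\rho_1/(2C_1)\rfloor\asymp\ell$ times. By (4.1),
$$m(\rho_1)\le2\ell^{-1/4}+\exp\{-\tfrac14k\log\ell+(K+3)\ell\}\to0 .$$

*Step 5: the outlier.* Suppose that $F$ occurs, $X=x_0$ and $|Y-x_0|>\epsilon\ell$. Then (3.4) gives
$$\|x_0-Y\|_A^2\le G(Y)\|x_0-Y\|_A+4\ell,$$
so $G(Y)\ge\rho_1$. Moreover, when $|Y-x_0|>\epsilon\ell$, (3.8) gives
$$\mathsf P(X=x_0\mid Y)\le\frac{\mathsf E[|X-Y|^2\mid Y]}{|Y-x_0|^2}\le C\omega(Y)(1+u(Y)).$$
It follows that
$$1\le n\,\mathsf P(X=x_0)\le nQ(D(x_0,\epsilon\ell))+Cm(\rho_1)+C/L .$$
The disc thus has mass at least $1/(2n)$. Its area is at most $\pi\ell^2$, and the result follows. □

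Fix $\gamma\in(0,1)$. The shell $L+\gamma\ell\le|x|\le L+\gamma\ell+1$ contains $\asymp L^{1-\gamma}$ observations whp. By Lemma 4.1 and Markov's inequality, only $o_p(L^{1-\gamma})$ of them are not typical. Each typical one provides, for every $A\in\mathcal A$, a point $y$ with
$$|y-x_0|\le\epsilon\ell,\qquad v(y)\ge(\gamma-2\epsilon)\ell. \tag{4.6}$$

## 5 Proofs of the main results

### 5.1 Level

*Proof of Theorem 2.1.* The marginal sample variances converge in probability to those of $f_0$. By Proposition 3.3, so do those of a bootstrap sample. For a suitable $\lambda$, the matrices produced by rescaling therefore lie in $\mathcal A$ whp.

For $\gamma>0$, put $r=s_n/\sqrt\gamma$. Then $\ell\ll r\ll\sqrt L$ and
$$1-\frac r{\sqrt{\beta^2+r^2}}\sim\frac{\gamma\ell}L. \tag{5.1}$$
For a subgradient $p$ of $V$ at $z$, write
$$W_z(x)=V(x)-V(z)-p^T(x-z)\ge0 .$$

*Upper bounds.* Put $\gamma_0=1$ for the data and $\gamma_0=3/4$ for a bootstrap sample, and fix $\gamma>\gamma_0$. If $z\in D_r$, monotonicity of subgradients gives $|p|\le r/\sqrt{\beta^2+r^2}$. Since $V(z)-p^Tz\le V(0)$, (5.1) gives
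$$W_z(x)\ge(\gamma+o(1))\,\ell|x|/L-C .$$

By Proposition 3.5 and Lemma 3.6, whp $v\le7\log\ell$ on $D_L$ and $v\le\gamma_0\ell+8\log\ell$ everywhere. Hence $v\le W_z$ outside $D_{L/2}$. Inside that disc, $v\le e^{-\sqrt L}$.

The affine function $-V(z)-p^T(x-z)+e^{-\sqrt L}$ therefore majorizes $\psi$. So $\bar\psi-\psi\le2e^{-\sqrt L}$ on $D_r$. Using (3.3) and $e^{\psi_0}\le Cf_0$ outside $D_r$, we get
$$T\le2e^{-\sqrt L}+CL^3e^{-r}=e^{-(1+o(1))r}.$$
Letting $\gamma\downarrow\gamma_0$ proves both upper bounds.

*Lower bound.* Fix $\gamma<1$. By (4.6), applied to a shell with parameter close to $1$, there is whp a point $y$ with $|y|=L+O(\ell)$ and $v(y)\ge(1+\gamma)\ell/2$. For $z\in D(ry/|y|,1/L)$,
$$W_z(y)=\sqrt{\beta^2+|y|^2}-\frac{\beta^2+z^Ty}{\sqrt{\beta^2+|z|^2}}=(\gamma+o(1))\ell .$$

Put $x=(1-t)z+ty$ with $t=1/L$. Concavity of $\bar\psi$ and convexity of $V$ give
$$\bar\psi(x)-\psi(x)\ge t\{v(y)-W_z(y)\}-2e^{-\sqrt L}\ge1/L .$$
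These points $x$ fill a disc of radius at least $1/(2L)$ inside $D_{r+3}$, where $e^{\psi_0}\gtrsim e^{-r}$. Thus $T\gtrsim L^{-3}e^{-r}$. Now let $\gamma\uparrow1$.

Since $2/\sqrt3>1$, whp $T_n(c)>T_n^{*b}(c)$ for every $b\le B$ and every $c$ in the grid. Standardization preserves these inequalities, so the data have the strictly largest score. □

*Proof of Corollary 2.2.* Write the given density as $e^{-U}$, with $U$ convex and lower semicontinuous. Integrability implies $U(x)\ge\kappa|x|-C$ for some $\kappa>0$. The functions
$$U_j(x)=\inf_y\{U(y)+j|x-y|\}$$
are convex and $j$-Lipschitz. They increase to $U$, and obey the same lower bound when $j\ge\kappa$.

The function $\max\{U_j(x),\sqrt{1+4j^2|x|^2}-k\}$ is convex and equals its second argument outside a bounded set. After normalization it defines a log-concave density with hyperbolic tails. Let $k\to\infty$ and then $j\to\infty$, and apply dominated convergence. □

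### 5.2 Power with fixed critical values

*Proof of Theorem 2.3.* (a) Here $\beta=0$. Lemma 3.2, with $A=0$ and $\chi=1$, shows that $e^{\psi_0}\gtrsim1$ on $D_2$ whp.

Divide the plane into $\lceil\sqrt L\rceil$ equal sectors. By Chernoff's bound, whp each contains $\asymp L^{1/4}$ observations in the shell with $\gamma=1/4$. Hence whp at least half the sectors contain a typical observation in that shell. For each of them, (4.6) gives a point $y$ with $v(y)\ge\ell/8$, within angle $O(L^{-1/2})$ of every point of the sector.

Let $x$ lie in such a sector, with $1\le|x|\le2$. Write $x=(1-t)z+ty$, where $t=1/(2|y|)$. Then $|z|\le3$, and
$$\bar\psi(x)-\psi(x)\ge tv(y)-\big(|x-ty|+|ty|-|x|\big)-2e^{-\sqrt L}\ge\frac{\ell}{32L}-\frac CL .$$
Integrating over these points proves (a).

(b) Take $V=-\log g_\delta$ with $\delta=\delta_n$. The constants below are uniform for small $\delta$. Up to an additive constant,
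$$-V(x)=h(x_1)-x_2^2/2,\qquad h(s)=\log\cosh((1+\delta)s)-s^2/2 .$$
The function $h$ has its maxima at $\pm s_*$, where $s_*\asymp\sqrt\delta$ and $h(s_*)\asymp\delta^2$. It is nonnegative between them and concave beyond them. Replacing $h$ by $h(s_*)$ on $[-s_*,s_*]$ gives a concave majorant $\Lambda$ of $-V$ with
$$0\le\Lambda+V\le C\delta^2\,\mathbb 1\{|x_1|\le C\sqrt\delta\}. \tag{5.2}$$

We have $H\subseteq D_{2\sqrt L}$ whp. Also $-V\in\Psi_A$ for small $\delta$, so $\psi-tv\in\Psi_A$ for $0<t<1$. For squares of side $\eta=n^{-1/10}$,
$$\mathbb E\sum_\Delta|\mu(\Delta)-P(\Delta)|\lesssim\eta^{-1}n^{-1/2}=o(\eta).$$
Put $R=L^{1/3}$. Lemma 3.2, with $\chi=1$ and $\kappa=e^{-R^2}$, gives $|v|\le n^{-1/50}$ on $D_R$ whp. Its proof also gives $\psi\le CL^2$.

For $x\in H\setminus D_R$, contract $D_1$ towards $x$ by the factor $1/(CL^2)$. By (3.1) and Lemma 3.1(a),
$$e^{\psi(x)}\lesssim L^4Q(D_{R-1}^c)\le L^4e^{-(R-1)^2/4}\int e^{|y|^2/4}\,d\mu(y).$$
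The integral is $O_p(1)$, so whp $\psi\le-R^2/5$ outside $D_R$.

Tangent planes to $\Lambda$ at points of $D_{4\ell}$ are at least $-C\ell\sqrt L$ on $H$, and this exceeds $-R^2/5$. After adding $n^{-1/50}$, they therefore majorize $\psi$. Thus
$$\bar\psi-\psi\le\Lambda+V+2n^{-1/50}\quad\text{on }D_{4\ell}. \tag{5.3}$$

It remains to control the distribution $Q_0$ with density $e^{\psi_0}$. Comparison with $\phi$ allows $J=C$ in (3.5) for $A=0$, so this density is bounded whp. Its second moments are bounded whp by Lemma 3.1(a). These two bounds keep the variance of its first coordinate away from zero. A univariate log-concave density is at most the reciprocal of its standard deviation, so the strip in (5.2) has $Q_0$-mass $O_p(\sqrt\delta)$.

Lemma 3.1(a), applied to $e^{|x|}$, also gives $Q_0(D_{4\ell}^c)=O_p(L^{-4})$. Part (b) now follows from (5.2), (5.3) and (3.3).

Finally, by (a), an asymptotic level below one forces $t_n(c)\gtrsim\ell/L$ for every $c$ in the grid and all large $n$. By (b), the stated alternatives have $T_n(c)=o_p(\ell/L)$. □

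## 6 Conclusion

The bivariate multiscale test is not asymptotically valid over the log-concave class, or over any total variation neighbourhood within it. With valid fixed critical values, it needs a departure of at least logarithmic size to detect the normal mixtures of Theorem 2.3. Both failures arise because the majorant is formed before the tails are downweighted.

The results are asymptotic and involve iterated logarithms, so they do not quantify the error at a given sample size. They are also confined to the plane, which we use in the summation in Lemma 4.1 and in the count (4.4). We do not determine the level in other dimensions, or at a fixed density with Gaussian tails.
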